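# THE COST OF CHEBYSHEV SAMPLING FOR LEGENDRE ℓ₁-MINIMIZATION IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Sparse Legendre expansions are often computed by ℓ₁-minimization from Chebyshev-distributed nodes. In $d$ dimensions the standard guarantees for this method contain a factor exponential in $d$. We ask what Chebyshev sampling really costs, for exact data, unweighted minimization and total degree $P$. For exact recovery of all $s$-sparse expansions the exponential factor is unnecessary: $C^Ps^C\log(2d)$ nodes suffice, with an absolute constant $C$. The cost is instead a power of the sparsity. For $P\le3$, $O(s\log(2d))$ nodes suffice, whereas for $P=4,5$ and $s\le d$ the required number is of order $s^2$, up to a factor $\log(2d)$. For $s=d^j$, with $j$ large, $P$ a sufficiently large multiple of $j$, and $d\to\infty$, the exponent of $s$ is arbitrarily close to $(4+\sqrt5)/(4-\sqrt5)=3.535\ldots$. A superlinear cost occurs, at some degree, whenever the coordinates are sampled independently from one nonuniform distribution. Finally, for the usual ℓ₂ error estimate at fixed $P\ge2$, the factor $2^d$ can be replaced by a multiple of $d^{\lfloor P/2\rfloor}$. For large $s$, no reconstruction method can lower this power.*

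**KEY WORDS:** *stochastic collocation, Legendre polynomials, ℓ₁-minimization, Chebyshev measure, sample complexity*

## 1. INTRODUCTION

Stochastic collocation builds a polynomial surrogate of a model from runs of a deterministic code. When the number $d$ of random parameters is large, the number $N$ of affordable runs is far below the cardinality $M$ of the polynomial space. A common remedy is to select the interpolant whose coefficients have the smallest ℓ₁-norm [1].

One then has to decide where to sample. For Legendre expansions in one variable, Rauhut and Ward [2] showed that nodes drawn from the Chebyshev measure, combined with a diagonal preconditioner, are nearly optimal. Yan, Guo and Xiu [3] studied $s$-sparse expansions of total degree $P\le d$ and obtained the sufficient conditions

$$N\gtrsim 3^Ps\log^3(s)\log M\quad\text{(uniform nodes)},\qquad N\gtrsim 2^ds\log^3(s)\log M\quad\text{(Chebyshev nodes)}.\tag{1}$$

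They inferred that the Chebyshev method may be the less efficient one in high dimensions.

Later analyses have the same shape. Hampton and Doostan [4] bound the coherence of the preconditioned system by $3^d$ and recommend uniform nodes for $d>P$. The estimates of Adcock [5] give the factor $(\pi/2)^d(4/\pi)^P$, and the bound of [6] is a product of $d$ univariate factors; see also the survey [7]. The coherence of the preconditioned system is indeed exponential, since the constant polynomial alone contributes $(\pi/2)^d$. One may omit the preconditioner and use the theory of Riesz systems [8, 9], but the Riesz constants then deteriorate as a power of $d$.

All of these are sufficient conditions, and comparing them does not compare the methods. Moreover, the preconditioner that produces the exponential factor does not change the minimizer. This leaves the question of whether Chebyshev nodes are really worse, and by how much. We know of no earlier lower bound that separates them from uniform nodes in this problem, and of no earlier guarantee for them that is logarithmic in $d$.

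We show that the answer is governed by the Chebyshev mean $a=\sqrt5/4$ of the normalized Legendre polynomial of degree two. Put $\kappa=(1+a)/(1-a)=3.535\ldots$. For exact data and unweighted ℓ₁-minimization we prove the following.

- For every $\gamma>\kappa$, all $s$-sparse expansions are recovered from $C^Ps^\gamma\min\{s,d\}^C\log(2M)$ Chebyshev nodes, where $C$ depends only on $\gamma$ (Theorem 5).
- This is false for every $\gamma<\kappa$, whatever the value of $C$ (Theorem 8 and Corollary 9).
- The loss begins at degree four. For $P\le3$, $O(s\log(2d))$ nodes suffice. For $P=4,5$, $O(s^2\log(2d))$ nodes suffice, and when $3\le s\le d+1$ an explicit $s$-sparse quadratic polynomial needs order $s^2$ (Theorem 12).
- The stronger ℓ₂ error estimate of [3] does require a power of $d$. For fixed $P\ge2$ and large $s$, the optimal power is $d^{\lfloor P/2\rfloor}$ (Theorem 11).

The first two results are proved for a class of product measures. The lower bound also shows that the uniform distribution is the only choice of identically distributed independent coordinates that is nearly linear in $s$ at every degree (Corollary 10).

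Several ideas come from elsewhere. The passage from the measure to the samples follows the approach to sparse recovery through moment comparison [10, 11]. Approximate inverses obtained by duality and complex analysis, and their combination with Möbius inversion, are used in population recovery [12, 13]. The ratio $(1+a)/(1-a)$ is familiar from the Taylor coefficients of powers of a Blaschke factor [14], and Lemma 4 is related to weighted polynomial approximation [15]. The correction step in Lemma 6 is a form of the ℓ₁ quotient property [16]. The main new step is the construction in Theorem 5, which reduces an arbitrary multivariate support to a univariate problem.

Section 2 gives the setup. Section 3 contains the main results, Section 4 treats low degrees, and Section 5 summarizes what is settled and what is not.

## 2. COLLOCATION WITH A BIASED MEASURE: THE SETUP

### 2.1 Multi-dimensional Legendre Polynomials

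Let $\nu$ be the uniform probability measure on $[-1,1]$, and let $l_0=1,l_1,l_2,\dots$ be the Legendre polynomials, orthonormal for $\nu$. For $d,P\ge1$, let $W_P^d$ be the space of polynomials in $z=(z_1,\dots,z_d)$ of total degree at most $P$. Its dimension is $M=\binom{d+P}{P}\le(d+1)^P$.

It is convenient to regard multi-indices as sets. Call the elements of $X=\{1,\dots,d\}\times\{1,\dots,P\}$ *letters*, and say that the letter $(i,k)$ has degree $k$. We identify $(k_1,\dots,k_d)$ with the set $K=\{(i,k_i):k_i\ge1\}$. We write $|K|$ for its number of letters and $\deg K=\sum_ik_i$. The multi-indices with $\deg K\le P$ form a family $\Lambda$ of subsets of $X$. It is closed under taking subsets, and $|K|\le P$ for $K\in\Lambda$.

The Legendre basis of $W_P^d$ is $L_K(z)=\prod_{(i,k)\in K}l_k(z_i)$, $K\in\Lambda$. Since $\|l_k\|_\infty=\sqrt{2k+1}\le3^{k/2}$ [17], we have

$$\|L_K\|_\infty\le3^{P/2}.\tag{2}$$

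The coefficient vector of $f=\sum_Kc_KL_K$ is denoted by $\mathbf c(f)$.

### 2.2 Sampling Measures and Centered Polynomials

The nodes $z^{(1)},\dots,z^{(N)}$ are drawn independently from $\mu=\omega^{\otimes d}$, where $\omega$ is a probability measure on $[-1,1]$. Define

$$a_k=\int l_k\,d\omega,\qquad a=\sup_{k\ge1}|a_k|.\tag{3}$$

We say that $\omega$ satisfies **condition (H)** if $\nu\le\Gamma\omega$ for some $\Gamma\ge1$ and $0<a<1$. In that case we put

$$\kappa=\frac{1+a}{1-a}.\tag{4}$$

The Chebyshev measure $d\omega=\pi^{-1}(1-z^2)^{-1/2}dz$ satisfies (H) with $\Gamma=\pi/2$. Indeed, the cosine expansion of the Legendre polynomials [17, Section 4.9] gives

$$a_{2n-1}=0,\qquad a_{2n}=\sqrt{4n+1}\,\binom{2n}{n}^216^{-n}\le\frac{\sqrt{4n+1}}{\pi n}.\tag{5}$$

Thus $a_2=\sqrt5/4$, and $a_{2n}\le3/(2\pi)<a_2$ for $n\ge2$. Hence $a=\sqrt5/4$ and $\kappa=(4+\sqrt5)/(4-\sqrt5)$.

Let $\psi_k=l_k-a_k$ for $k\ge1$. For a set $J$ of letters put $\Psi_J=\prod_{(i,k)\in J}\psi_k(z_i)$ and $a_J=\prod_{(i,k)\in J}a_k$. Every $f=\sum_Kc_KL_K$ has a unique expansion $f=\sum_{J\in\Lambda}b_J\Psi_J$, and we call $\mathbf b$ the *centered coefficients* of $\mathbf c$. Expanding the products gives

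$$b_J=\sum_{K\in\Lambda,\,K\supseteq J}a_{K\setminus J}\,c_K,\qquad c_I=\sum_{J\in\Lambda,\,J\supseteq I}(-1)^{|J\setminus I|}a_{J\setminus I}\,b_J.\tag{6}$$

## 3. SAMPLE COMPLEXITY OF ℓ₁-MINIMIZATION

Let $\mathbf A=(L_K(z^{(n)}))$ be the $N\times M$ interpolation matrix. For a target $\widetilde{\mathbf c}\in\mathbb R^M$ we consider

$$\min\|\mathbf c\|_1\qquad\text{subject to}\quad\mathbf A\mathbf c=\mathbf A\widetilde{\mathbf c}.\tag{7}$$

Chebyshev preconditioning multiplies the constraint by a diagonal matrix that is almost surely invertible. As noted in [3], the resulting problem is equivalent to (7). All results below for Chebyshev nodes therefore apply to both the direct and the preconditioned formulation.

### 3.1 Auxiliary Results

**Definition 3.1.** We write $\sigma_{s,1}(\mathbf v)$ for the ℓ₁-distance from $\mathbf v$ to the set of $s$-sparse vectors, and $\mathbf v_S$ for the restriction of $\mathbf v$ to $S\subseteq\Lambda$.

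**Definition 3.2.** The *sample complexity* $N_\omega(s,d,P)$ is the least $N$ such that, with probability at least $1/2$, every $s$-sparse $\widetilde{\mathbf c}$ is the unique solution of (7). It is infinite if there is no such $N$.

**Lemma 1** (Null space property [18])**.** *Let $\vartheta<1/2$. Suppose that $\|\mathbf h_S\|_1\le\vartheta\|\mathbf h\|_1$ for all $\mathbf h\in\ker\mathbf A$ and all $|S|\le s$. Then every solution $\mathbf c$ of (7) satisfies $\|\mathbf c-\widetilde{\mathbf c}\|_1\le2(1-2\vartheta)^{-1}\sigma_{s,1}(\widetilde{\mathbf c})$.*

*Proof.* Let $\mathbf h=\mathbf c-\widetilde{\mathbf c}$, and let $S$ index the $s$ largest entries of $\widetilde{\mathbf c}$ in absolute value. The inequality $\|\widetilde{\mathbf c}+\mathbf h\|_1\le\|\widetilde{\mathbf c}\|_1$ gives $\|\mathbf h\|_1-2\|\mathbf h_S\|_1\le2\sigma_{s,1}(\widetilde{\mathbf c})$. □

The samples control the centered coefficients, with no loss in the dimension beyond a logarithm.

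**Lemma 2** (Centered coefficients of null vectors)**.** *Suppose that $\nu\le\Gamma\omega$, and let $0<\delta<1$. There is $C_0=C_0(\Gamma)$ such that, with probability at least $1-\delta$, the centered coefficients $\mathbf b$ of every $\mathbf h\in\ker\mathbf A$ satisfy*

$$\|\mathbf b\|_2\le C_0^P\sqrt{\frac{\log(2M/\delta)}{N}}\;\|\mathbf h\|_1.\tag{8}$$

*Proof.* Let $f=\sum_Jb_J\Psi_J$. Function norms are taken with respect to $\mu$.

If $g=\sum_{k\ge1}\beta_k\psi_k$, then the $\beta_k$ are Legendre coefficients of $g$, so $\sum_k\beta_k^2\le\int g^2d\nu\le\Gamma\int g^2d\omega$. Thus the Gram matrix of $\psi_1,\dots,\psi_P$ has eigenvalues at least $1/\Gamma$. Functions $\Psi_J$ involving different sets of variables are orthogonal. For those involving a given set of $q\le P$ variables, the Gram matrix is a principal submatrix of the $q$th tensor power of the univariate one. Hence $\|\mathbf b\|_2^2\le\Gamma^P\|f\|_{L^2}^2$.

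Next we show that $\|f\|_{L^4}^2\le\sum_J51^{\deg J}b_J^2$, by induction on $d$ as in Bonami's inequality [19]. Write $f=f_0+V$ with $V=\sum_{k\ge1}\psi_k(z_d)f_k$, where the $f_k$ do not depend on $z_d$. Since $\mathbb E f_0^3V=0$ and $4f_0V^3\le2f_0^2V^2+2V^4$,

$$\mathbb Ef^4\le\mathbb Ef_0^4+8\,\mathbb Ef_0^2V^2+3\,\mathbb EV^4\le\big(\|f_0\|_{L^4}^2+4\|V\|_{L^4}^2\big)^2.$$

We have $\|\psi_k\|_\infty\le2\cdot3^{k/2}$ and $\sum_{k\ge1}(3/51)^k=1/16$. The triangle and Cauchy–Schwarz inequalities therefore give $4\|V\|_{L^4}^2\le\sum_{k\ge1}51^k\|f_k\|_{L^4}^2$, which completes the induction. Hölder's inequality $\|f\|_{L^2}^3\le\|f\|_{L^1}\|f\|_{L^4}^2$ now yields

$$\|\mathbf b\|_2\le(51\,\Gamma^{3/2})^P\|f\|_{L^1}.$$

Finally, let $Z$ be the supremum of $\|f\|_{L^1}-N^{-1}\sum_n|f(z^{(n)})|$ over $\|\mathbf c(f)\|_1\le1$. Let $\varepsilon_n$ be independent random signs. Symmetrization, the contraction principle and the sub-Gaussian maximal inequality [20], together with (2), give

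$$\mathbb EZ\le2\,\mathbb E\max_{K\in\Lambda}\Big|\frac1N\sum_n\varepsilon_nL_K(z^{(n)})\Big|\le2\cdot3^{P/2}\sqrt{\frac{2\log(2M)}N}.$$

Changing one node changes $Z$ by at most $3^{P/2}/N$. By the bounded differences inequality, $Z\le4\cdot3^{P/2}\sqrt{\log(2M/\delta)/N}$ with probability at least $1-\delta$. If $f$ vanishes at the nodes, then $\|f\|_{L^1}\le Z\|\mathbf c(f)\|_1$, and (8) follows. □

### 3.2 Main Result: Recoverability with Logarithmic Dependence on $d$

To use Lemma 1 we must pass from $\mathbf b$ to $\mathbf h_S$. The exact inversion formula in (6) can involve a power of $d$ terms. We replace it by an approximate formula with fewer terms, and the next lemma states what is required of it.

**Lemma 3** (Approximate inversion)**.** *Assume (H) and put $\eta=(1-a)/8$. Suppose that for every $S\subseteq\Lambda$ with $1\le|S|\le s$ there are real functions $Q_I$, $I\in S$, defined on the subsets of $X\setminus I$, with the following properties.*

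*(i) $Q_I(\emptyset)=1$ and $|Q_I(E)|\le a^{-|E|}$.*

*(ii) For every $K\in\Lambda$,*

$$\sum_{I\in S,\ I\subsetneq K}a^{|K\setminus I|}\,|Q_I(K\setminus I)|\le\eta+a\,\mathbf 1_{K\notin S}.$$

*(iii) With $\chi_I(F)=\sum_{E\subseteq F}(-1)^{|F\setminus E|}Q_I(E)$, at most $D$ members of $\Lambda$ have the form $I\cup F$ with $I\in S$, $F\subseteq X\setminus I$ and $a_F\chi_I(F)\ne0$.*

*If $N\ge\eta^{-2}(3C_0)^{2P}D\log(2M/\delta)$, then with probability at least $1-\delta$, for all $\widetilde{\mathbf c}$ and all solutions $\mathbf c$ of (7),*

$$\|\mathbf c-\widetilde{\mathbf c}\|_1\le4\kappa\,\sigma_{s,1}(\widetilde{\mathbf c}).\tag{9}$$

*Proof.* Work on the event of Lemma 2, and let $\mathbf h\in\ker\mathbf A$. Möbius inversion gives $\sum_{F\subseteq E}\chi_I(F)=Q_I(E)$. By (6),

$$\widehat h_I:=\sum_Fa_F\chi_I(F)\,b_{I\cup F}=\sum_Ea_EQ_I(E)\,h_{I\cup E},$$

where the sums run over the sets disjoint from $I$ whose union with $I$ is in $\Lambda$. The term $E=\emptyset$ equals $h_I$. Summing over $I\in S$ and using (ii), we get

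$$\|\mathbf h_S\|_1\le\sum_{I\in S}|\widehat h_I|+\eta\|\mathbf h\|_1+a\|\mathbf h_{\Lambda\setminus S}\|_1.$$

By (i), $|a_F\chi_I(F)|\le(1+a)^{|F|}\le2^{|F|}$. Also $\sum_{F\subseteq J}2^{|F|}\le3^P$ for $J\in\Lambda$. Hence (iii) and (8) give

$$\sum_{I\in S}|\widehat h_I|\le3^P\sqrt D\,\|\mathbf b\|_2\le\eta\|\mathbf h\|_1.$$

It follows that $(1+a)\|\mathbf h_S\|_1\le(a+2\eta)\|\mathbf h\|_1$. Lemma 1 applies with $\vartheta=(1+3a)/(4+4a)$, for which $2/(1-2\vartheta)=4\kappa$. □

The functions $Q_I$ will be products of the following univariate polynomials. This is where $\kappa$ enters.

**Lemma 4.** *Let $0<a<1$, $\gamma_1>(1+a)/(1-a)$ and $\eta>0$. There are a constant $T$ and real polynomials $q_{j,t}$, for integers $j\ge0$ and $t\ge1$, such that*

$$q_{j,t}(0)=1,\qquad\deg q_{j,t}\le(\gamma_1-1)j+Tt,\qquad\sum_{t\ge1}\sum_{j\ge0}\sum_{n\ge1}\binom{j+n}{j}a^n|q_{j,t}(n)|\le\frac\eta2.\tag{10}$$

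*Proof.* Choose $\alpha\in(a,1)$ with $(1+\alpha)/(1-\alpha)<\gamma_1$, and let $B(\zeta)=(\zeta-\alpha)/(1-\alpha\zeta)$. For $0<\rho\le1$, the maximum of $|B|$ on $|\zeta|=\rho$ is $\beta=(\rho+\alpha)/(1+\alpha\rho)$. At $\rho=1$ this expression equals $1$ and has derivative $(1-\alpha)/(1+\alpha)>1/\gamma_1$. We can therefore fix $\rho<1$ with $\tau:=\beta^{\gamma_1}/\rho<1$. Note that $\beta<1$.

Put $r=\lceil\gamma_1j+Tt\rceil$. Let $p=\sum_ip_i\zeta^i$ be a real polynomial divisible by $(\zeta-\alpha)^r$. The maximum principle gives $|p|\le|B|^r\sum_i|p_i|$ in the unit disk. Cauchy's estimate on $|\zeta|=\rho$ then gives

$$\sum_{i\le j}|p_i|\le\epsilon_{j,t}\sum_i|p_i|,\qquad\epsilon_{j,t}=\frac{\tau^j\beta^{Tt}}{1-\rho}.$$

For large $T$ all $\epsilon_{j,t}$ are at most $1/2$, and so $|p_j|\le2\epsilon_{j,t}\sum_{i>j}|p_i|$.

By the Hahn–Banach theorem there are numbers $y_i$, $i>j$, with $|y_i|\le2\epsilon_{j,t}$, such that the functional $p\mapsto p_j+\sum_{i>j}y_ip_i$ vanishes on all multiples of $(\zeta-\alpha)^r$. This functional is a linear combination of $p(\alpha),\dots,p^{(r-1)}(\alpha)$. Its value at $\zeta^i$ is therefore $\alpha^iG(i)$, where $G$ is a polynomial of degree less than $r$.

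Since $G(0)=\dots=G(j-1)=0$ and $G(j)=\alpha^{-j}$, we can write $G(i)=\alpha^{-j}\binom ijq_{j,t}(i-j)$, with $q_{j,t}(0)=1$ and $\deg q_{j,t}\le r-1-j$. For $n\ge1$,

$$\binom{j+n}j\alpha^n|q_{j,t}(n)|=|y_{j+n}|\le2\epsilon_{j,t}.$$

The triple sum in (10) is thus at most $2a(\alpha-a)^{-1}\sum_{j,t}\epsilon_{j,t}$, which tends to zero as $T\to\infty$. □

**Theorem 5** (Recoverability from biased nodes)**.** *Assume (H) and let $\gamma>\kappa$. There is $C=C(\omega,\gamma)$ with the following property. For all $d,P,s\ge1$ and $0<\delta<1$, if*

$$N\ge C^P\,s^\gamma\min\{s,d\}^C\log(2M/\delta),\tag{11}$$

*then with probability at least $1-\delta$ the estimate (9) holds for all $\widetilde{\mathbf c}$. In particular, every $s$-sparse vector is recovered exactly.*

*Proof.* Fix $\gamma_1\in(\kappa,\gamma)$ and put $\lambda=(\gamma-1)/(\gamma_1-1)>1$. Take $T$ and $q_{j,t}$ from Lemma 4, with $\eta=(1-a)/8$. Given $S$ with $1\le|S|\le s$, we construct the functions required by Lemma 3.

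*Step 1: weights adapted to $S$.* Fix a total order on $X$. An *initial segment* of a set of letters consists of some number of its smallest elements. Let $n_S(U)$ be the number of members of $S$ that have $U$ as an initial segment. For $I\in S$ and $x\in X$, put $I_{<x}=\{y\in I:y<x\}$ and

$$\pi_I(x)=\frac{n_S(I_{<x}\cup\{x\})}{n_S(I_{<x})}.$$

Call $x$ *visible from $I$* if $\pi_I(x)>0$. In that case $1/s\le\pi_I(x)\le1$. Every letter of $I$ is visible from $I$, and

$$\prod_{x\in I}\pi_I(x)\ge\frac1s,\qquad\sum_{x\in X}\pi_I(x)\le P+1.\tag{12}$$

The first inequality holds because the product telescopes. For the second, $I_{<x}$ takes at most $P+1$ values $U$. For a fixed $U$, the numerators count disjoint subfamilies of the family counted by $n_S(U)$.

Give each visible letter the weight

$$w_I(x)=1+\log\min\{1/\pi_I(x),\,d\}.$$

It lies in $[1,H]$, where $H=1+\log\min\{s,d\}$. Since $|X|=dP$, (12) gives

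$$\sum_{x\in I}w_I(x)\le P+\log s,\qquad\sum_{x\text{ visible}}e^{-w_I(x)}\le\frac{2P+1}{e}\le2P.\tag{13}$$

The *level* of a visible letter is the integer $t\ge1$ with $H\lambda^{-t}<w_I(x)\le H\lambda^{1-t}$. Observe that the visibility and the level of $x$ depend on $I$ only through $I_{<x}$.

Let $j_t$ be the number of letters of $I$ of level $t$. For $E\subseteq X\setminus I$, let $n_t$ be the number of visible letters of $E$ of level $t$. Define

$$Q_I(E)=\prod_{t\ge1}q_{j_t,t}(n_t).$$

Only finitely many factors differ from $1$. Property (i) follows from (10).

*Step 2: property (ii).* Fix $K\in\Lambda$. We attach a code to each $I\in S$ with $I\subseteq K$. For each $t$, list in increasing order the letters of $K$ that are visible from $I$ and have level $t$. Write $1$ for those in $I$ and $0$ for the others. This gives a word with $j_t$ ones and $n_t$ zeros, where $n_t$ refers to $E=K\setminus I$. If the word has no zero, replace it by the symbol $*$. The code of $I$ is the resulting sequence, indexed by $t$.

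Distinct sets $I,I'$ have distinct codes. To see this, let $x$ be the smallest letter on which they differ, say $x\in I\setminus I'$. Every letter $y\le x$ has the same visibility and level for $I$ and $I'$. The letter $x$ is visible because it belongs to $I$; let $t$ be its level. It occupies the same position in the two words of level $t$, where it is recorded as $1$ for $I$ and as $0$ for $I'$. Thus the word of $I'$ is retained, and it differs both from $*$ and from the word of $I$.

In particular, at most one $I$ has the code $(*,*,\dots)$. If $K\in S$, this is $I=K$, which is excluded from the sum in (ii). If $K\notin S$, it contributes at most $a$. Every other $I$ contributes at most

$$\prod_{t:\,n_t\ge1}a^{n_t}|q_{j_t,t}(n_t)|,$$

a quantity determined by its code. There are $\binom{j+n}j$ words with $j$ ones and $n$ zeros. Summing over all codes other than $(*,*,\dots)$ therefore gives at most

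$$\prod_{t\ge1}\Big(1+\sum_{j\ge0}\sum_{n\ge1}\binom{j+n}ja^n|q_{j,t}(n)|\Big)-1\le e^{\eta/2}-1\le\eta.$$

*Step 3: property (iii).* The numbers $\chi_I(F)$ are the coefficients of $Q_I(E)$ as a multilinear polynomial in the indicators $\mathbf 1_{x\in E}$. If $\chi_I(F)\ne0$, then $F$ consists of visible letters, and at most $\deg q_{j_t,t}$ of them have level $t$. Put $T'=T\sum_{t\ge1}t\lambda^{1-t}$. By (10) and (13),

$$\begin{aligned}\sum_{x\in F}w_I(x)&\le\sum_tH\lambda^{1-t}\big((\gamma_1-1)j_t+Tt\big)\\&\le\lambda(\gamma_1-1)\sum_{x\in I}w_I(x)+T'H\le(\gamma-1)(P+\log s)+T'H=:R.\end{aligned}$$

The number of sets of visible letters of total weight at most $R$ is at most

$$e^R\prod_{x\text{ visible}}\big(1+e^{-w_I(x)}\big)\le e^{R+2P}.$$

Hence (iii) holds with

$$D=s\,e^{R+2P}=e^{T'}e^{(\gamma+1)P}s^\gamma\min\{s,d\}^{T'},$$

and Lemma 3 completes the proof. □

For Chebyshev nodes we may take $\gamma=4$. Since $\log M\le P\log(d+1)$, we obtain $N_\omega(s,d,P)\le C^Ps^C\log(2d)$ with an absolute constant $C$. The factor $2^d$ in (1) is thus not needed for exact recovery.

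### 3.3 Main Result: The Exponent $\kappa$ Is Necessary

The obstruction is the law of large numbers. An average of $l_k(z_i)$ over many coordinates is close to the constant $a_k$ at a typical node. Polynomials that vanish to high order at $a_k$ amplify this effect. For $k\ge1$ and $0\le i\le m\le d$, let

$$U_i(z)=\binom mi^{-1}\sum_{V\subseteq\{1,\dots,m\},\ |V|=i}\ \prod_{v\in V}l_k(z_v).\tag{14}$$

The coefficient vectors of $U_0,U_1,\dots$ have disjoint supports and unit ℓ₁-norms.

**Lemma 6.** *Suppose that $\omega$ is not a point mass. Let $p=\sum_ip_i\zeta^i$ be a nonzero real polynomial with a zero of order at least $r\ge1$ at $a_k$, and let $\epsilon>0$. Let $P\ge\max\{k\deg p,2r\}$ and $\deg p\le m\le d$.*

*(a) With probability at least $1-CN/m^r$, some $g\in W_P^d$ with $\|\mathbf c(g)\|_1\le\epsilon$ agrees with $f=\sum_ip_iU_i$ at all nodes.*

*(b) If for some $j$*

$$\sum_{i\le j}|p_i|>\sum_{i>j}|p_i|,\tag{15}$$

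*then the target $\widetilde{\mathbf c}=\mathbf c(\sum_{i\le j}p_iU_i)$ solves (7) with probability at most $CN/m^r$.*

*The constants $C$ are independent of $N$, $m$, $d$ and $P$.*

*Proof.* (a) By enlarging $C$, we may assume that $m\ge2r$ and $N\le m^r$. Define $\overline U_i$ as in (14), with $\psi_k$ in place of $l_k$. Substituting $l_k=\psi_k+a_k$ gives $U_i=\sum_{u\le i}\binom iua_k^{i-u}\,\overline U_u$. Hence

$$f=\sum_{u=r}^{\deg p}\frac{p^{(u)}(a_k)}{u!}\,\overline U_u.$$

The $\overline U_u$ are orthogonal in $L^2(\mu)$, with squared norms $\|\psi_k\|_{L^2(\omega)}^{2u}/\binom mu$. The data vector $\mathbf f=(f(z^{(n)}))_n$ therefore satisfies $\mathbb E\|\mathbf f\|_2^2\le CN/m^r$.

We now interpolate these small data by a polynomial with small coefficients. Let $\xi$ be an affine function with mean $0$ and variance $1$ under $\omega$. Choose disjoint sets $V_1,\dots,V_{2r}\subseteq\{1,\dots,m\}$ of size $q=\lfloor m/(2r)\rfloor$. Let $\mathbf B$ be the $N\times q^{2r}$ matrix of the values at the nodes of the products

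$$\xi(z_{i_1})\cdots\xi(z_{i_{2r}}),\qquad i_u\in V_u.$$

The matrix $\mathbf G=q^{-2r}\mathbf B\mathbf B^T$ has entries

$$G_{nn'}=\prod_{u=1}^{2r}\Big(\frac1q\sum_{i\in V_u}\xi(z_i^{(n)})\,\xi(z_i^{(n')})\Big).$$

By Hoeffding's inequality, all diagonal entries are at least $3/4$, except with probability at most $2rNe^{-cq}$, where $c=c(\omega,r)>0$. For $n\ne n'$ we have $\mathbb EG_{nn'}^2=q^{-2r}$. The off-diagonal part thus has Frobenius norm at most $1/4$, except with probability at most $16N^2q^{-2r}$. Since $N\le m^r$, both exceptional probabilities are at most $CN/m^r$.

Outside these events the eigenvalues of $\mathbf G$ are at least $1/2$. Then $\mathbf y=\mathbf B^T(\mathbf B\mathbf B^T)^{-1}\mathbf f$ satisfies $\mathbf B\mathbf y=\mathbf f$ and

$$\|\mathbf y\|_1\le q^r\|\mathbf y\|_2\le\sqrt2\,\|\mathbf f\|_2.$$

Let $g$ be the combination of the products with coefficients $\mathbf y$. Each product belongs to $W_P^d$, and the ℓ₁-norm of its Legendre coefficients depends only on $\omega$ and $r$. So $\|\mathbf c(g)\|_1\le C\|\mathbf f\|_2$, and Markov's inequality proves (a).

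(b) Apply (a) with $\epsilon$ smaller than the difference of the two sides of (15). The polynomial $g-\sum_{i>j}p_iU_i$ agrees with the target at all nodes. Its coefficients have ℓ₁-norm at most $\epsilon+\sum_{i>j}|p_i|<\|\widetilde{\mathbf c}\|_1$. □

For $m,j\ge2$, the target in (b) has at most $\sum_{i\le j}\binom mi\le m^j$ terms, and it needs order $m^r$ nodes. It remains to make $r/j$ large.

**Lemma 7.** *Let $0<\alpha<1$, $1<\gamma<(1+\alpha)/(1-\alpha)$, and let $\alpha'$ be real with $|\alpha'|\ge\alpha$. There is a constant $C$ such that, for all large $j$, some real polynomial of degree at most $Cj$ satisfies (15) and has a zero of order at least $\gamma j$ at $\alpha'$.*

*Proof.* It suffices to treat $\alpha'=\alpha$, because replacing $p(\zeta)$ by $p(\alpha\zeta/\alpha')$ preserves (15). Choose a positive integer $t$ and numbers $v_0,v$ with

$$t\,\frac{1-\alpha}{1+\alpha}+\frac12<v_0<v<\frac t\gamma,$$

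and put

$$\Phi(\zeta)=\Big(\frac{\zeta-\alpha}{1-\alpha\zeta}\Big)^t\,\frac{1-\zeta}2.$$

On the unit circle $|\Phi|\le1$, with equality only at $-1$. At that point $\zeta\Phi'/\Phi=t(1-\alpha)/(1+\alpha)+1/2<v_0$. Integrating $\operatorname{Re}(\zeta\Phi'/\Phi)$ along radii gives $|\Phi(Re^{i\theta})|\le R^{v_0}$ for $\theta$ in a fixed neighborhood of $\pi$ and all $R>1$ close to $1$. For the other $\theta$ the same bound holds by continuity, once $R$ is close enough to $1$. Fix such an $R<1/\alpha$.

Replace $(1-\alpha\zeta)^{-t}$ in $\Phi$ by a Taylor polynomial of high degree, and normalize at $-1$. Since $v>v_0$, this gives a real polynomial $\phi$, divisible by $(\zeta-\alpha)^t$, with $|\phi(-1)|=1$ and $|\phi|\le R^v$ on $|\zeta|=R$.

Let $p=\phi^u$ with $u=\lceil\gamma j/t\rceil$. Then $\sum_i|p_i|\ge|p(-1)|=1$, while Cauchy's estimate gives

$$\sum_{i>j}|p_i|\le\frac{R^{vu-j}}{R-1}.$$

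The right side tends to zero as $j\to\infty$, because $v\gamma<t$. □

**Theorem 8** (Failure of ℓ₁-minimization)**.** *Suppose that $\omega$ is not a point mass, and that $|a_k|\ge\alpha$ for some $k\ge1$ and $\alpha\in(0,1)$. Let $1<\gamma<(1+\alpha)/(1-\alpha)$. There are $C_1$ and $j_0$ such that the following holds for every integer $j\ge j_0$. If $P\ge C_1j$, $C_1j\le m\le d$ and $s=m^j$, then there is an $s$-sparse target, independent of the nodes, that solves (7) with probability at most $C_2N/s^\gamma$. The constant $C_2$ is independent of $N$, $m$, $d$ and $P$.*

*Proof.* Take $p$ and $C$ from Lemma 7 with $\alpha'=a_k$. Apply Lemma 6(b) with $r=\lceil\gamma j\rceil$. Since $r\le\deg p\le Cj$, its hypotheses hold with $C_1=2kC$. Finally, $m^r\ge s^\gamma$. □

**Corollary 9** (Sharp exponent)**.** *Assume (H) and let $\epsilon>0$. There are $j_0$ and $C_1$ such that, for fixed integers $j\ge j_0$ and $P\ge C_1j$, and all sufficiently large $d$,*

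$$s^{\kappa-\epsilon}\le N_\omega(s,d,P)\le s^{\kappa+\epsilon},\qquad s=d^j.$$

*In particular, Theorem 5 is false for every $\gamma<\kappa$, whatever the constant $C$.*

*Proof.* We may assume that $\epsilon<\kappa-1$. For the lower bound, apply Theorem 8 with $\gamma=\kappa-\epsilon/2$, $m=d$, and $\alpha=|a_k|$ close enough to $a$. For the upper bound, apply Theorem 5 with $\gamma=\kappa+\epsilon/3$ and $\delta=1/2$. The factor $\min\{s,d\}^C=s^{C/j}$ is at most $s^{\epsilon/3}$ for large $j$, and $C^P\log(4M)=o(s^{\epsilon/3})$ as $d\to\infty$. If Theorem 5 held for some $\gamma<\kappa$, the same computation would contradict the lower bound. □

In this regime uniform nodes need only $s^{1+o(1)}$ samples, by (1). No other distribution of the coordinates has this property at every degree.

**Corollary 10** (Uniqueness of the uniform measure)**.** *For every probability measure $\omega\ne\nu$ on $[-1,1]$ there are $P$, $j$ and $\gamma>1$ such that $N_\omega(s,d,P)\ge s^\gamma$ for $s=d^j$ and all large $d$.*

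*Proof.* Polynomials are dense in $C[-1,1]$, so $a_k\ne0$ for some $k\ge1$. If $\omega$ is not a point mass, apply Theorem 8 and decrease $\gamma$ slightly. If it is a point mass, $\mathbf A$ has rank one and $N_\omega(s,d,P)=\infty$ for $s\ge2$. □

### 3.4 Main Result: The Dimension Factor in the ℓ₂ Estimate

The conclusion drawn from (1) in [3] is $\|\mathbf c-\widetilde{\mathbf c}\|_2\lesssim\sigma_{s,1}(\widetilde{\mathbf c})/\sqrt s$. Unlike (9), this estimate does depend on the dimension.

**Theorem 11** (Optimal replacement for $2^d$)**.** *Let $\omega$ be the Chebyshev measure, $P\ge2$ and $r=\lfloor P/2\rfloor$.*

*(a) There is an absolute constant $C$ such that, if $N\ge C^P\binom{d+r}rs\log(2M/\delta)$, then with probability at least $1-\delta$ all solutions of (7) satisfy $\|\mathbf c-\widetilde{\mathbf c}\|_2\le\sigma_{s,1}(\widetilde{\mathbf c})/\sqrt s$ for all $\widetilde{\mathbf c}$.*

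*(b) Let $R\ge1$, $s\ge16R^23^P$ and $d\ge r$. With probability at least $1-C(P)N/d^r$, no map $\Delta:\mathbb R^N\to\mathbb R^M$ satisfies $\|\Delta(\mathbf A\widetilde{\mathbf c})-\widetilde{\mathbf c}\|_2\le R\,\sigma_{s,1}(\widetilde{\mathbf c})/\sqrt s$ for all $\widetilde{\mathbf c}$.*

*Proof.* (a) Consider the matrix of the second formula in (6). Its entries have modulus at most $1$. By (5) they vanish unless all letters of $J\setminus I$ have even degree. Each row thus has at most $\binom{d+r}r$ nonzero entries, and each column at most $2^r$. The Schur test gives $\|\mathbf h\|_2^2\le2^r\binom{d+r}r\|\mathbf b\|_2^2$.

By Lemma 2, every $\mathbf h\in\ker\mathbf A$ then satisfies $\|\mathbf h\|_2\le\|\mathbf h\|_1/(4\sqrt s)$. Lemma 1 applies with $\vartheta=1/4$, and so $\|\mathbf c-\widetilde{\mathbf c}\|_1\le4\sigma_{s,1}(\widetilde{\mathbf c})$. Since $\mathbf c-\widetilde{\mathbf c}\in\ker\mathbf A$, the claim follows.

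(b) Apply Lemma 6(a) with $k=2$, $m=d$, $p=(\zeta-a)^r$ and $\epsilon=a^r/2$. The polynomials $f$ and $g$ have the same data. Their constant coefficients differ by at least $a^r/2$, and both coefficient vectors have ℓ₁-norm at most $(1+a)^r$. A map $\Delta$ as stated would give

$$\frac{a^r}2\le\frac{2R(1+a)^r}{\sqrt s}.$$

As $1+1/a<3$, this contradicts $s\ge16R^23^P$. □

Part (a) is an estimate of the Riesz type considered in [8, 9]. Part (b) shows that its power of $d$ is optimal for fixed $P$ and large fixed $s$.

## 4. THE TRANSITION AT DEGREE FOUR

Corollary 9 concerns large degrees. For Chebyshev nodes the superlinear cost already appears at $P=4$, which is the degree of the ten-dimensional tests in [3].

**Theorem 12** (Low degrees)**.** *Let $\omega$ be the Chebyshev measure. There is an absolute constant $C$ such that the following hold.*

*(a) Let $r=\max\{1,\lfloor P/2\rfloor\}$. If $N\ge C^Ps^r\log(2M/\delta)$, then with probability at least $1-\delta$ the estimate (9) holds for all $\widetilde{\mathbf c}$.*

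*(b) Let $P\ge4$ and $3\le s\le d+1$. The coefficient vector of the $s$-sparse target*

$$u(z)=1-\sum_{i=1}^{s-1}l_2(z_i)$$

*solves (7) with probability at most $CN/s^2$.*

*Proof.* (a) Order $X$ so that the letters of degree one come first, and define visibility as in the proof of Theorem 5. Let $Q_I(E)=1$ if $E$ has no letter visible from $I$, and let $Q_I(E)=0$ otherwise. Property (i) of Lemma 3 is clear. Property (ii) follows from Step 2 of that proof, since only the code $(*,*,\dots)$ contributes.

If $I\cup F\in\Lambda$ and $a_F\chi_I(F)\ne0$, then all letters of $F$ are visible and have even degree. Hence $|F|\le r$. The set $I\cup F$ is the union of $I$ and the sets $I_{<x}\cup\{x\}$, $x\in F$, each of which is an initial segment of a member of $S$. If $|F|=r$, then $\deg I\le1$. In that case $I=I_{<x}$ for $x\in F$, and $I$ can be omitted from the union.

Thus $I\cup F$ is always a union of at most $r$ initial segments. There are at most $(P+1)s$ initial segments in all, so the number of such unions is at most

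$$\sum_{i\le r}\binom{(P+1)s}i\le\Big(\frac{e(P+1)s}r\Big)^r\le(4es)^r.$$

Apply Lemma 3 with $D=(4es)^r$.

(b) The polynomial $p=(\zeta-a)^2$ satisfies (15) with $j=1$, because

$$a^2+2a=\frac5{16}+\frac{\sqrt5}2>1.$$

Let $k=2$, $m=s-1$ and $\mathbf v=\mathbf c(a^2-2aU_1)$. By Lemma 6(b), with probability at least $1-CN/s^2$ there is $\mathbf h\in\ker\mathbf A$ with $\|\mathbf v+\mathbf h\|_1<\|\mathbf v\|_1$. The vectors $\mathbf c(u)$ and $\mathbf v$ have the same signs on the support of $\mathbf v$. For small $\tau>0$ we therefore have

$$\|\mathbf c(u)+\tau\mathbf h\|_1\le\|\mathbf c(u)-\tau\mathbf v\|_1+\tau\|\mathbf v+\mathbf h\|_1<\|\mathbf c(u)\|_1.\qquad\square$$

The last step is unaffected by adding terms outside the support of $\mathbf v$. The same lower bound thus holds for $u+\sum_{i<s}l_1(z_i)$, whose support is a lower set of size $2s-1$. The failure is not confined to irregular supports.

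The lower bounds in Theorems 8 and 12 are properties of problem (7), and they can be avoided by changing the objective. Under (H), formula (6) shows that an $s$-sparse vector has at most $2^Ps$ nonzero centered coefficients, and that $\|\mathbf h\|_1\le2^P\|\mathbf b\|_1$. Lemmas 1 and 2 then show that minimizing $\|\mathbf b\|_1$ recovers all $s$-sparse targets from $C^Ps\log(2M/\delta)$ nodes, with probability at least $1-\delta$. In contrast, Theorem 11(b) applies to every reconstruction method.

## 5. SUMMARY

We have studied Legendre ℓ₁-minimization from Chebyshev nodes in total degree spaces. The suggestion of [3] that these nodes are less efficient than uniform ones in high dimensions is correct for exact recovery of worst-case sparse targets, from degree four on. The loss is a power of the sparsity, and the dimension enters only logarithmically. The power is $1$ for $P\le3$, and it is $2$ for $P=4,5$ when $s\le d$. It approaches $(4+\sqrt5)/(4-\sqrt5)$ when $s$ is a large power of $d$ and $P$ is large enough. For the ℓ₂ error estimate, the optimal power of the dimension is $d^{\lfloor P/2\rfloor}$.

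The exact exponent for $P\ge6$ and $d\ge s$ remains open. Our results show that its supremum over $P$ is finite and at least $\kappa$. Equality would follow if the factor $\min\{s,d\}^C$ could be removed from (11). The constants have not been optimized, so the results make no numerical prediction for small problems such as $d=10$. Noisy data, for which the preconditioner does change the problem, have not been considered.
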